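# One-Sided Anchoring for Underdamped Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underdamped anchored Langevin dynamics (UALD), introduced by Feng, Nguyen and Zhu, samples a density $e^{-U}$ by running the Hamiltonian flow of a reference potential $U_0$ at speed $e^{U-U_0}$ under constant friction. For non-differentiable targets, they prove convergence when $U-U_0$ and its gradient are uniformly small. We ask whether a lower bound on $U-U_0$ is enough, as it is for the overdamped dynamics. For the standard Gaussian anchor we show that it is. For every posterior whose likelihood is locally Lipschitz, positive and at most one, the $L^2$ relaxation time is at most $C(\gamma^{-1}Z^{-1}+\gamma Z^{-4})$, where $\gamma$ is the friction and $Z$ is the evidence. The constant does not depend on the dimension, or on the shape or regularity of the likelihood. At low friction the bound is optimal up to a logarithm. For anisotropic anchors the answer is arithmetic. If the frequencies are proportional to integers with no common divisor, then UALD converges exponentially for all such likelihoods if and only if all these integers are odd. The proof combines a dimension-free averaging lemma with Lipschitz approximation in Gaussian space.

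## 1 Introduction

Consider the task of sampling $\pi_X\propto e^{-U}$ on $\mathbb R^d$ when the gradient of $U$ is unavailable or badly behaved. *Anchored Langevin dynamics* (ALD) [13] uses the gradient of a simpler potential $U_0$, the *anchor*, and corrects for this through the speed

$$a(x):=e^{U(x)-U_0(x)}.$$

Its generator is $a(\Delta-\nabla U_0\cdot\nabla)$. Feng, Nguyen and Zhu [11] recently introduced the kinetic version, *underdamped anchored Langevin dynamics* (UALD):

$$dV_t=-\gamma V_t\,dt-a(X_t)\nabla U_0(X_t)\,dt+\sqrt{2\gamma}\,dB_t,\qquad dX_t=a(X_t)V_t\,dt. \tag{1.1}$$

It preserves $\pi:=\pi_X\otimes\mathcal N(0,I_d)$. They prove Wasserstein convergence for strongly convex anchors when $\|U-U_0\|_\infty$ is small and $\|\nabla(U-U_0)\|_\infty=\mathcal O(d^{-1/2})$ [11, Theorem 6]. They also treat a family of smooth heavy-tailed targets, with dimension-dependent constants [11, Theorem 13].

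For ALD much less is needed. Suppose only that $a\ge a_{\min}>0$. Let $\pi_0\propto e^{-U_0}$ be the anchor distribution, and write

$$\pi_X=\frac{\ell\,\pi_0}{Z},\qquad \ell:=\frac{a_{\min}}{a}\in(0,1],\qquad Z:=\int\ell\,d\pi_0. \tag{1.2}$$

Thus $\pi_X$ is a posterior with prior $\pi_0$, bounded *likelihood* $\ell$ and *evidence* $Z$. The Dirichlet form of ALD is $a_{\min}Z^{-1}\int|\nabla f|^2d\pi_0$, and $\mathrm{Var}_{\pi_X}(f)\le Z^{-1}\mathrm{Var}_{\pi_0}(f)$. Hence ALD has a spectral gap whenever $U_0$ is strongly convex. The same one-sided condition characterizes uniform ergodicity of the independence sampler [18]. This suggests the following question.

*Does a lower bound on $U-U_0$ suffice for the exponential convergence of UALD?*

The difficulty is that the speed in (1.1) multiplies the Hamiltonian part but not the friction. In the clock $\int_0^ta(X_s)ds$, UALD is a Langevin process with friction $\gamma/a$, which may be negligible outside an arbitrarily irregular set. Results on time changes of a well-understood base process, such as those of Bertazzi and Vasdekis [3], therefore do not settle the question. The hypocoercivity method of [8], used in [11], needs an elliptic regularity estimate in which derivatives of $a$ appear.

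The closest earlier work concerns kinetic equations whose collision rate vanishes on part of the space. Bernard and Salvarani [2] and Han-Kwan and Léautaud [15] obtained exponential decay for linear Boltzmann equations under geometric control conditions. Dietert, Hérau, Hutridurga and Mouhot [6] gave a quantitative theory that includes Fokker–Planck collisions. They assume a control condition, together with a lower bound on the friction in a regular region that satisfies a Poincaré inequality. Their constants depend on this geometry. We show that for UALD, in its own clock and its own $L^2$ norm, the single number $Z$ can replace all such information.

Our contributions are the following.

- For an isotropic Gaussian anchor, UALD converges exponentially under the one-sided condition alone. The rate is dimension-free and polynomial in $Z$, and it involves no modulus of continuity of $U$ (Theorem 3).
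- Among Gaussian anchors with a periodic flow, we determine exactly which ones have this property: the frequencies must be odd multiples of a common frequency (Theorem 12 and Corollary 13). In particular, the property fails for anchors with condition number arbitrarily close to one.
- At low friction, the dependence on $\gamma$ and $Z$ is optimal up to a factor $\log(1/Z)$ (Proposition 14).
- With the Gaussian prior as anchor, the theorem covers the non-smooth logistic regression and ReLU network posteriors studied numerically in [11] (Section 3).

### Notations

- $C$ and $c$ denote positive universal constants, whose values may change from line to line.
- $|\cdot|$ is the Euclidean norm, $z=(x,v)$, and $\mu$ is the standard Gaussian measure on $\mathbb R^{2d}$. A function of $x$ is also viewed as a function of $z$.
- $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to $L^p(\mu)$ and $L^2(\mu)$, while $\|\cdot\|_\pi$ and $\langle\cdot,\cdot\rangle_\pi$ refer to $L^2(\pi)$.
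- $N_x:=-\Delta_x+x\cdot\nabla_x$ and $N_v:=-\Delta_v+v\cdot\nabla_v$.
- $\mathrm{Lip}_v(\psi)$ is the supremum over $x$ of the Lipschitz constant of $\psi(x,\cdot)$.
- $\mathcal D$ is the space of smooth functions on $\mathbb R^{2d}$ that are constant outside a compact set.

## 2 Main Results

Section 2.1 contains the convergence theorem, and Section 2.2 contains the lower bounds.

### 2.1 Convergence Analysis

#### 2.1.1 Assumptions and normalization

**Assumption 1.**

- (A) *One-sided anchoring*: $U$ is locally Lipschitz, and $a\ge a_{\min}$ for some $a_{\min}>0$.
- (B) *Periodic Gaussian anchor*: $U_0(x)=\frac{\omega^2}{2}\sum_{i=1}^dn_i^2x_i^2$, where $\omega>0$ and $n_1,\dots,n_d$ are positive integers with greatest common divisor one.

We write $n_*:=\max_in_i$ and define $\ell$ and $Z$ by (1.2). The isotropic case is $n_*=1$.

In the proofs we replace $x_i$ by $\omega n_ix_i$, $t$ by $a_{\min}\omega t$, and $\gamma$ by $\gamma/(a_{\min}\omega)$. In these *normalized variables*, $d\pi=Z^{-1}\ell\,d\mu$, and the generator of (1.1) is

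$$\mathcal A=\frac1{\ell(x)}T-\gamma N_v,\qquad T:=\sum_{i=1}^dn_i\left(v_i\partial_{x_i}-x_i\partial_{v_i}\right). \tag{2.1}$$

The vector field $T$ generates the $2\pi$-periodic group of rotations

$$\Phi_t:(x_i,v_i)\mapsto(x_i\cos n_it+v_i\sin n_it,\ -x_i\sin n_it+v_i\cos n_it).$$

A function $g$ is *invariant* if $g\circ\Phi_t=g$ for all $t$. We write $\bar g:=\frac1{2\pi}\int_0^{2\pi}g\circ\Phi_t\,dt$ for the orbit average.

Let $\Pi f$ be the Gaussian average of $f$ over $v$. The operator $\ell^{-1}T$ is antisymmetric in $L^2(\pi)$. Together with the Gaussian Poincaré inequality, this gives

$$\gamma\|f-\Pi f\|_\pi^2\le\gamma\|\nabla_vf\|_\pi^2=-\mathrm{Re}\langle\mathcal Af,f\rangle_\pi,\qquad f\in\mathcal D. \tag{2.2}$$

The next lemma is proved in Appendix A. It is the only place where the regularity of $U$ is used.

**Lemma 2 (Well-posedness).** *Under Assumption 1, (1.1) has a unique global solution and $\pi$ is invariant. The transition operators $(P_t)$ form a strongly continuous contraction semigroup on $L^2(\pi)$, and $\mathcal D$ is a core for its generator.*

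#### 2.1.2 Non-asymptotic convergence bound

**Theorem 3 (Dimension-free convergence).** *Let Assumption 1 hold, and suppose that all the $n_i$ are odd. For all $\gamma>0$, $t\ge0$ and $f\in L^2(\pi)$,*

$$\|P_tf-\pi(f)\|_\pi\le5e^{-t/\tau}\|f-\pi(f)\|_\pi,\qquad \tau:=C\left(\frac1{\gamma Z}+\frac{\gamma\,n_*^2}{a_{\min}^2\omega^2Z^4}\right). \tag{2.3}$$

Oddness is used through one fact: the position component of $\Phi_{\pi/2}(x,v)$ is $\Sigma v$, where $\Sigma$ is diagonal with entries $\pm1$. Under $\mu$, positions a quarter period apart are therefore independent.

To see how this helps, let $h,k:\mathbb R^d\to[0,1]$ and let $F:\mathbb R^{2d}\to[0,1]$ be invariant. Then

$$\int h\,d\mu\int k\,d\mu=\int h\,(k\circ\Phi_{\pi/2})\,d\mu\le\int h(1-F)\,d\mu+\int kF\,d\mu. \tag{2.4}$$

So no conserved quantity can separate two regions of position space. However, a slowly relaxing observable of UALD is almost conserved only when tested against functions that are Lipschitz in $v$. The relevant $h$ and $k$ are pieces of $\ell$, and have no quantitative regularity. The main work is to extend (2.4) to this situation.

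#### 2.1.3 Proof of Theorem 3

We use normalized variables, in which the claim is (2.3) with $a_{\min}\omega=1$. Steps 0–4 involve only the Gaussian measure $\mu$, and in them $\pi$ denotes the number.

**Step 0: Gaussian smoothing and almost invariance.** For $b>0$ define

$$|z|_b^2:=b^{-2}|x|^2+|v|^2,\qquad N_b:=b^2N_x+N_v,\qquad\mathcal E_b(u):=\|N_b^{1/4}u\|_2^2.$$

Since $N_x$ and $N_v$ commute, $\mathcal E_b(u)$ is nondecreasing in $b$.

The operator $Q_\eta:=\exp(-\eta^2N_b)$ has a Gaussian kernel $Q_\eta(z,\cdot)$. Its mean is $(e^{-b^2\eta^2}x,e^{-\eta^2}v)$, and its coordinate variances are $1-e^{-2b^2\eta^2}$ and $1-e^{-2\eta^2}$. The relative entropy between the kernels at $z$ and $z'$ equals

$$\frac{|x-x'|^2}{2(e^{2b^2\eta^2}-1)}+\frac{|v-v'|^2}{2(e^{2\eta^2}-1)}\le\frac{|z-z'|_b^2}{4\eta^2}.$$

By Pinsker's inequality,

$$\sup_A|Q_\eta(z,A)-Q_\eta(z',A)|\le\frac{|z-z'|_b}{2\eta}. \tag{2.5}$$

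Throughout Steps 2–4, $F\in\mathcal D$ takes values in $[0,1]$, and $K_0,K_1\ge0$ are constants such that

$$\left|\int\psi\,TF\,d\mu\right|\le K_0\|\psi\|_\infty+K_1\mathrm{Lip}_v(\psi)\qquad\text{for all bounded Lipschitz }\psi. \tag{2.6}$$

We use this property through the following identity, valid for all bounded Borel $g$:

$$\int F\,(g\circ\Phi_{t_2}-g\circ\Phi_{t_1})\,d\mu=-\int\left(\int_{t_1}^{t_2}g\circ\Phi_t\,dt\right)TF\,d\mu. \tag{2.7}$$

It is obtained by differentiating $t\mapsto\int(F\circ\Phi_{-t})g\,d\mu$. In those steps we also fix a Borel function $h:\mathbb R^d\to[0,1]$ and a number $\varepsilon>0$, and we set

$$s:=\int h\,d\mu\ \ge\|h\|_2^2,\qquad E_\varepsilon:=\varepsilon s+K_0+\frac{n_*K_1}{\varepsilon}.$$

**Step 1: two dimension-free regularity estimates.** Averaging a function of position along the flow gains half a derivative. This is a Gaussian counterpart of the velocity averaging lemma of Golse, Lions, Perthame and Sentis [12].

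**Lemma 4 (Averaging along orbits).** *Let $h\in L^2(\mu)$ depend only on $x$, let $0<L\le2\pi$, and set $h_L:=\frac1L\int_0^Lh\circ\Phi_t\,dt$. Then*

$$\mathcal E_{n_*L}(h_L)\le4\sqrt\pi\,n_*\|h\|_2^2.$$

*Proof.* Let $H_\alpha$, $\alpha\in\mathbb N_0^d$, be the orthonormal Hermite polynomials. The spaces $\mathrm{span}\{H_\beta(x)H_{\alpha-\beta}(v):\beta\le\alpha\}$ are mutually orthogonal, and each is preserved by $N_b$ and by composition with $\Phi_t$. It therefore suffices to treat $h=H_\alpha$ with $p:=\sum_i\alpha_i\ge1$.

We have

$$\langle H_\alpha\circ\Phi_t,H_\alpha\circ\Phi_{t'}\rangle=\rho_\alpha(t-t'),\qquad\rho_\alpha(t):=\prod_i\cos^{\alpha_i}(n_it).$$

By Hölder's inequality, $\int_0^{2\pi}|\rho_\alpha|\,dt\le I_p:=\int_0^{2\pi}|\cos t|^pdt$. Hence $\|h_L\|_2^2\le I_p/L$.

Next,

$$\partial_{x_i}(H_\alpha\circ\Phi_t)=\sqrt{\alpha_i}\cos(n_it)\,H_{\alpha-e_i}\circ\Phi_t,$$

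and the same formula holds for $\partial_{v_i}$ with $\sin(n_it)$ in place of $\cos(n_it)$. Put $b:=n_*L$, so that $|\sin n_it|\le b$ on $[0,L]$. The preceding bound, applied to $\alpha-e_i$, gives

$$\langle h_L,N_bh_L\rangle=b^2\|\nabla_xh_L\|_2^2+\|\nabla_vh_L\|_2^2\le\frac{2b^2p\,I_{p-1}}{L}.$$

By the Cauchy–Schwarz inequality and Wallis' identity $pI_pI_{p-1}=8\pi$,

$$\mathcal E_b(h_L)\le\|h_L\|_2\langle h_L,N_bh_L\rangle^{1/2}\le n_*\sqrt{2pI_pI_{p-1}}=4\sqrt\pi\,n_*.\qquad\square$$

Half a derivative in $L^2$ allows approximation in $L^1$ by Lipschitz functions. The proof uses a pointwise inequality of Hajłasz type [14]. See Ambrosio, Bruè and Trevisan [1] for first-order Sobolev functions in Gaussian space.

**Lemma 5 (Lipschitz approximation).** *Let $b,\Lambda>0$, and let $u:\mathbb R^{2d}\to[0,1]$ be Borel with $\mathcal E_b(u)<\infty$. There is a function $\tilde u:\mathbb R^{2d}\to[0,1]$, $\Lambda$-Lipschitz for $|\cdot|_b$, such that*

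$$\|u-\tilde u\|_1\le\frac{2\sqrt\pi}{\Lambda}\mathcal E_b(u).$$

*Proof.* Set

$$G_\eta(z):=\int(u(y)-u(z))^2Q_\eta(z,dy),\qquad G:=\int_0^\infty G_\eta\,\frac{d\eta}{\eta^2}.$$

We have $\int G_\eta\,d\mu=2\langle u,(1-Q_\eta)u\rangle$ and $\int_0^\infty(1-e^{-\lambda\eta^2})\eta^{-2}d\eta=\sqrt{\pi\lambda}$. Thus $\|G\|_1=2\sqrt\pi\,\mathcal E_b(u)$.

Let $r:=|z-z'|_b>0$ and $\eta\ge r$. By (2.5), the measures $Q_\eta(z,\cdot)$ and $Q_\eta(z',\cdot)$ have a common part of mass at least $1/2$. Integrating

$$(u(z)-u(z'))^2\le2(u(y)-u(z))^2+2(u(y)-u(z'))^2$$

against this common part gives $(u(z)-u(z'))^2\le4G_\eta(z)+4G_\eta(z')$. Now average over $\eta\ge r$ with the probability density $r\eta^{-2}$. We obtain

$$|u(z)-u(z')|\le2\sqrt{r(G(z)+G(z'))}\le\Lambda|z-z'|_b+\frac{G(z)+G(z')}{\Lambda}. \tag{2.8}$$

The function

$$\hat u(z):=\inf_{z'}\left\{u(z')+G(z')/\Lambda+\Lambda|z-z'|_b\right\}$$

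is nonnegative, finite and $\Lambda$-Lipschitz. The choice $z'=z$ gives $\hat u\le u+G/\Lambda$, and (2.8) gives $\hat u\ge u-G/\Lambda$. Take $\tilde u:=\min\{\hat u,1\}$. $\square$

**Step 2: from a function to its orbit average.** We compare $h$ with $\bar h$ by repeatedly doubling the averaging time, with a different Lipschitz approximation at each stage. The dyadic summation is in the spirit of the sewing arguments used for averaging along irregular curves [4].

**Lemma 6.** *Under (2.6), $\left|\int F(\bar h-h)\,d\mu\right|\le CE_\varepsilon$.*

*Proof.* Fix $0<L\le\pi$. Apply Lemmas 4 and 5 to $h_L$, with $b=n_*L$ and $\Lambda=n_*/(\varepsilon\sqrt L)$. This gives a function $\tilde h$ with values in $[0,1]$ that is $\Lambda$-Lipschitz for $|\cdot|_b$ and satisfies

$$\|h_L-\tilde h\|_1\le8\pi\sqrt L\,\varepsilon s.$$

For $0\le t\le L$ we have $|\Phi_t(0,v)|_b\le\sqrt2|v|$. Hence $\psi:=\int_0^L\tilde h\circ\Phi_t\,dt$ satisfies

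$$\|\psi\|_\infty\le L,\qquad\mathrm{Lip}_v(\psi)\le\sqrt2\,\Lambda L=\sqrt{2L}\,n_*/\varepsilon.$$

Since $h_{2L}-h_L=\frac12(h_L\circ\Phi_L-h_L)$, it follows from (2.6) and (2.7) that

$$\left|\int F(h_{2L}-h_L)\,d\mu\right|\le\|h_L-\tilde h\|_1+\frac12\left|\int\psi\,TF\,d\mu\right|\le C\sqrt L\,E_\varepsilon.$$

Sum over $L=\pi2^{-i}$, $i\ge0$. The claim follows because $h_{2\pi}=\bar h$ and $h_L\to h$ in $L^2(\mu)$ as $L\to0$. $\square$

**Step 3: a weight that can be transported.** We next build a substitute $w$ for $h$ whose integrals along orbits are Lipschitz. Each orbit is smoothed at a scale proportional to the value of $\bar h$ on it. Property (i) below says that this preserves enough of the independence used in (2.4).

**Lemma 7 (Adaptive smoothing).** *There is a Borel function $w:\mathbb R^{2d}\to[0,6]$ with the following properties.*

- *(i) $\int w(x,v)k(v)\,d\mu\ge s\int k\,d\mu-C\varepsilon s$ for every Borel $k:\mathbb R^d\to[0,1]$.*
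- *(ii) $\|(\bar w-64\bar h)_+\|_1\le C\varepsilon s$.*
- *(iii) For every interval $I$ of length at most $2\pi$, the function $\int_Iw\circ\Phi_t\,dt$ is $Cn_*/\varepsilon$-Lipschitz.*

*Proof.* **Construction.** Let $u:=\bar h$ and $\Lambda:=n_*/\varepsilon$. By Lemma 4 with $L=2\pi$ and monotonicity in $b$, we have $\mathcal E_1(u)\le4\sqrt\pi\,n_*s$. Take $\tilde u$ from Lemma 5 with $b=1$, and replace it by its orbit average. Then $\tilde u$ is invariant and $\Lambda$-Lipschitz, and

$$\|u-\tilde u\|_1\le8\pi\varepsilon s. \tag{2.9}$$

For integers $j\ge0$, put

$$\eta_j:=2^{-j}/\Lambda,\qquad O_j:=\exp(-\eta_j^2N_1),\qquad D_j:=\|u\|_2^2-\|O_ju\|_2^2.$$

The operator $O_j$ commutes with the flow and maps functions of $x$ to functions of $x$. Since $\sum_{j\ge0}2^j\min\{1,4^{-j}r^2\}\le4r$ for $r\ge0$, the spectral theorem gives

$$\sum_{j\ge0}2^jD_j\le\frac{4\sqrt2}{\Lambda}\mathcal E_1(u)\le C\varepsilon s. \tag{2.10}$$

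Choose a $16$-Lipschitz function $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[\frac18,2]$ and vanishes outside $(\frac1{16},4)$. Define

$$\phi_j:=\varphi(2^j\tilde u),\qquad A_j':=\{O_ju\le2^{1-j}\},\qquad g_j:=\mathbf 1_{A_j'}O_jh,\qquad w:=\sum_{j\ge0}\phi_j\,O_jg_j.$$

At each point at most six of the $\phi_j$ are nonzero, so $0\le w\le6$. Both $\phi_j$ and $A_j'$ are invariant. In particular,

$$\bar g_j=\mathbf 1_{A_j'}O_ju\le2^{1-j}. \tag{2.11}$$

**Proof of (ii).** If $\phi_j\ne0$, then $2^{-j}<16\tilde u$. Thus (2.11) gives $\bar w\le\sum_j2^{1-j}\phi_j\le64\tilde u$, and we apply (2.9).

**Proof of (iii).** We have

$$\int_Iw\circ\Phi_t\,dt=\sum_j\phi_j\,O_j\beta_j,\qquad\beta_j:=\int_Ig_j\circ\Phi_t\,dt.$$

By (2.11), $0\le\beta_j\le4\pi2^{-j}$. By (2.5), $O_j\beta_j$ has Lipschitz constant at most $4\pi2^{-j}/\eta_j=4\pi\Lambda$. The Lipschitz constant of $\phi_j$ is at most $16\cdot2^j\Lambda$. Each summand is therefore $C\Lambda$-Lipschitz. For any two points, at most twelve summands are nonzero at one of them, which proves (iii).

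**Proof of (i).** Fix $j$. Let $(X,X^1,X^2)$ be a stationary Ornstein–Uhlenbeck process on $\mathbb R^d$ observed at times $0,\eta_j^2,2\eta_j^2$. Let $(V,V^1)$ be an independent copy observed at times $0,\eta_j^2$. Set

$$Y^0:=(X,V),\qquad Y^1:=(X^1,V^1),\qquad Y^2:=(X^2,V).$$

Note that $Y^2$ has the same velocity as $Y^0$. By reversibility, both $(Y^0,Y^1)$ and $(Y^2,Y^1)$ have law $\mu(dz)O_j(z,dz')$. By the Markov property, $\mathbb E[h(X)\mid Y^1,Y^2]=O_jh(Y^1)$. Therefore

$$\int\phi_j\,(O_jg_j)\,k(v)\,d\mu=\mathbb E\left[h(X)k(V)\,\mathbf 1_{A_j'}(Y^1)\,\phi_j(Y^2)\right]. \tag{2.12}$$

Let $\delta_j:=2^{-j-3}$, $A_j:=\{2^{-j-1}<u\le2^{-j}\}$ and $A_j'':=\{2^{-j-2}\le u\le2^{1-j}\}$. Consider the events

$$\begin{aligned}
\mathcal B_1&:=\{Y^0\in A_j,\ |u(Y^0)-O_ju(Y^1)|>\delta_j\},\\
\mathcal B_2&:=\{Y^1\in A_j',\ |u(Y^2)-O_ju(Y^1)|>\delta_j\},\\
\mathcal B_3&:=\{Y^1\in A_j',\ Y^2\in A_j'',\ |u(Y^2)-\tilde u(Y^2)|>\delta_j\}.
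\end{aligned}$$

Suppose that $Y^0\in A_j$ and that none of these events occurs. Then, successively,

$$2^jO_ju(Y^1)\in[\tfrac38,\tfrac98],\qquad2^ju(Y^2)\in[\tfrac14,\tfrac54],\qquad2^j\tilde u(Y^2)\in[\tfrac18,\tfrac{11}8].$$

Hence $Y^1\in A_j'$ and $\phi_j(Y^2)=1$. Since $k\le1$, the quantity (2.12) is at least

$$\int_{A_j}h(x)k(v)\,d\mu-\sum_{i=1}^3\mathbb E[h(X)\mathbf 1_{\mathcal B_i}]. \tag{2.13}$$

Applying $\Phi_t$ to both members of the pair $(Y^0,Y^1)$ preserves its law and the event $\mathcal B_1$. So in the expectation over $\mathcal B_1$ we may replace $h(X)$ by its orbit average $u(Y^0)$, which is at most $2^{-j}$ on that event.

For $\mathcal B_2$ and $\mathcal B_3$, first replace $h(X)$ by its conditional expectation $O_jh(Y^1)$. The same rotation argument for the pair $(Y^2,Y^1)$ then replaces this by $O_ju(Y^1)$, which is at most $2^{1-j}$ on those events.

Finally, $\mathbb E(u(Y^i)-O_ju(Y^1))^2=D_j$ for $i=0,2$. By Markov's inequality,

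$$\sum_{i=1}^3\mathbb E[h(X)\mathbf 1_{\mathcal B_i}]\le192\cdot2^jD_j+16\int_{A_j''}|u-\tilde u|\,d\mu.$$

Each point lies in at most four of the sets $A_j''$. By (2.9) and (2.10), these errors sum over $j$ to at most $C\varepsilon s$.

The sets $A_j$ partition $\{u>0\}$, and $\int_{\{u=0\}}h\,d\mu=\int_{\{u=0\}}u\,d\mu=0$ by invariance. Hence the main terms in (2.13) sum to $s\int k\,d\mu$. This proves (i). $\square$

**Step 4: the conductance inequality.** We can now extend (2.4).

**Proposition 8.** *Suppose that all the $n_i$ are odd and that $F$ satisfies (2.6). Let $h,k:\mathbb R^d\to[0,1]$ be Borel, with $s=\int h\,d\mu$ and $\kappa:=\int k\,d\mu>0$. Then*

$$\kappa s\le C\left(\int h(1-F)\,d\mu+\int kF\,d\mu+K_0+\frac{n_*K_1}{\kappa}\right).$$

*Proof.* Take $w$ from Lemma 7 and set $W:=w\circ\Phi_{-\pi/2}$. By oddness and property (i),

$$\int W\,k(x)\,d\mu=\int w\,k(\Sigma v)\,d\mu\ge\kappa s-C\varepsilon s.$$

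Pointwise, $Wk\le6kF+W(1-F)$, so it remains to bound $\int W(1-F)\,d\mu$.

Apply (2.7) with $g=w$ and $t_1=-\pi/2$, and average over $t_2\in[-\pi/2,3\pi/2]$. By (2.6) and property (iii), we get $|\int F(\bar w-W)\,d\mu|\le CE_\varepsilon$. Also $\int W\,d\mu=\int\bar w\,d\mu$ and $\int h\,d\mu=\int\bar h\,d\mu$. Using property (ii) and then Lemma 6,

$$\begin{aligned}\int W(1-F)\,d\mu&\le\int\bar w(1-F)\,d\mu+CE_\varepsilon\\&\le64\int\bar h(1-F)\,d\mu+CE_\varepsilon\le64\int h(1-F)\,d\mu+CE_\varepsilon.\end{aligned}$$

Altogether, for a universal constant $C_1$,

$$\kappa s\le64\int h(1-F)\,d\mu+6\int kF\,d\mu+C_1\left(\varepsilon s+K_0+\frac{n_*K_1}\varepsilon\right).$$

Choose $\varepsilon=\kappa/(2C_1)$. $\square$

**Step 5: level sets.** We claim that

$$\|f-\pi(f)\|_\pi\le\tau_0\|\mathcal Af\|_\pi\quad\text{for }f\in\mathcal D,\qquad\tau_0:=C\left(\frac1{\gamma Z}+\frac{\gamma n_*^2}{Z^4}\right). \tag{2.14}$$

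This bounds the singular value gap of $\mathcal A$, in the terminology of [5, 9]. The argument follows the proof of Cheeger's inequality [17].

It suffices to treat real, nonconstant $f$. Subtract a constant so that $g:=\Pi f$ has median zero under $\pi$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. For $\lambda>0$, take

$$F:=\chi(f/\lambda),\qquad h:=\ell\,\mathbf 1_{\{g>3\lambda\}},\qquad k:=\ell\,\mathbf 1_{\{g\le0\}}.$$

Then $s=Z\pi(g>3\lambda)$ and $\kappa\ge Z/2$. Moreover,

$$\int h(1-F)\,d\mu+\int kF\,d\mu\le Z\pi(|f-g|>\lambda).$$

By (2.1), $TF=\ell(\mathcal AF+\gamma N_vF)$. Integration by parts in $v$ shows that (2.6) holds with

$$K_0=Z\int|\mathcal AF|\,d\pi,\qquad K_1=\gamma Z\int|\nabla_vF|\,d\pi.$$

By the chain rule,

$$\mathcal AF=\lambda^{-1}\chi'(f/\lambda)\mathcal Af+\gamma\lambda^{-2}\chi''(f/\lambda)|\nabla_vf|^2.$$

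Proposition 8, divided by $Z$, therefore gives

$$Z\pi(g>3\lambda)\le C\pi(|f-g|>\lambda)+C\int_{\{\lambda<f<2\lambda\}}\left(\frac{|\mathcal Af|}{\lambda}+\frac{\gamma|\nabla_vf|^2}{\lambda^2}+\frac{n_*\gamma|\nabla_vf|}{Z\lambda}\right)d\pi.$$

Multiply by $\lambda$, integrate over $\lambda>0$, and add the same estimate for $-f$. Since $\|f\|_\pi^2=\|g\|_\pi^2+\|f-g\|_\pi^2$ and $Z\le1$, we obtain

$$Z\|f\|_\pi^2\le C\left(\|f-g\|_\pi^2+\|f\|_\pi\|\mathcal Af\|_\pi+\gamma\|\nabla_vf\|_\pi^2+\frac{n_*\gamma}Z\|f\|_\pi\|\nabla_vf\|_\pi\right).$$

Let $\sigma:=\|\mathcal Af\|_\pi/\|f\|_\pi$. By (2.2),

$$Z\le C\left(\frac\sigma\gamma+\sigma+\frac{n_*\sqrt{\gamma\sigma}}Z\right),\qquad\text{so}\qquad\frac1\sigma\le C\max\left\{\frac1{\gamma Z},\frac1Z,\frac{\gamma n_*^2}{Z^4}\right\}.$$

The middle term is bounded by the first if $\gamma\le1$, and by the last otherwise. Since $\|f-\pi(f)\|_\pi\le\|f\|_\pi$, this proves (2.14).

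**Step 6: completing the proof of Theorem 3.** Nonzero frequencies are handled by velocity reversal. This symmetry was exploited by Hérau, Hitrik and Sjöstrand [16]. The estimate below is that of Sun [19, Proposition 3.1] for the classical dynamics, and it is unaffected by the factor $\ell^{-1}$.

Let $f\in\mathcal D$ be complex, with $\pi(f)=0$ and $\|f\|_\pi=1$. Let $\xi\in\mathbb R$, put $\theta:=\|(\mathcal A-i\xi)f\|_\pi$, and suppose that $\theta\le\gamma/4$. By (2.2), $\|f-\Pi f\|_\pi^2\le1/4$.

Let $\mathcal Rf(x,v):=f(x,-v)$. Then

$$\langle f,\mathcal Rf\rangle_\pi\ge\|\Pi f\|_\pi^2-\|f-\Pi f\|_\pi^2\ge\tfrac12.$$

The operator $\mathcal R$ commutes with $N_v$ and anticommutes with $\ell^{-1}T$. Hence $\mathcal R\mathcal A$ is symmetric, and $\langle\mathcal Af,\mathcal Rf\rangle_\pi$ is real. Taking the imaginary part of $\langle(\mathcal A-i\xi)f,\mathcal Rf\rangle_\pi$ gives $|\xi|\le2\theta$. So $\|\mathcal Af\|_\pi\le3\theta$, and (2.14) gives $\theta\ge1/(3\tau_0)$.

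By Lemma 2, for all real $\xi$ and all mean-zero $f$ in the domain of $\mathcal A$,

$$\|(\mathcal A-i\xi)f\|_\pi\ge\Psi\|f\|_\pi,\qquad\Psi:=\min\left\{\frac\gamma4,\frac1{3\tau_0}\right\}.$$

Wei's theorem [20, Theorem 1.3] states that if the generator of a strongly continuous contraction semigroup on a Hilbert space satisfies such a bound, then the semigroup has norm at most $e^{\pi/2}e^{-\Psi t}$. Apply it on the mean-zero subspace. Since $e^{\pi/2}<5$ and $1/\gamma\le1/(\gamma Z)$, we obtain (2.3). $\square$

The density of the law of $(X_t,V_t)$ with respect to $\pi$ evolves under the adjoint of $P_t$. This gives the following consequence.

**Corollary 9.** *Under the assumptions of Theorem 3, the law $\nu_t$ of $(X_t,V_t)$ satisfies*

$$\chi^2(\nu_t\,\|\,\pi)\le25e^{-2t/\tau}\chi^2(\nu_0\,\|\,\pi).$$

**Remark 10 (Comparison with the coupling analysis).** The synchronous coupling in [11] differentiates the speed $a$, which is why $\nabla(U-U_0)$ must be small there. Here $\ell$ is never differentiated, and the proof of (2.14) uses only $0<\ell\le1$. The price is the special form of the anchor. The next section shows that no such theorem holds for all smooth, strongly convex anchors.

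### 2.2 Lower Bounds

#### 2.2.1 Conserved quantities

Invariant functions can relax only through the friction. The next lemma quantifies this.

**Lemma 11.** *Let Assumption 1 hold, and let $F$ be real, bounded, Lipschitz and invariant. Then*

$$\|P_tF-F\|_\pi^2\le\frac{\gamma t}2\|\nabla_vF\|_\pi^2.$$

*Proof.* For real $f\in\mathcal D$, invariance gives $\int F\,Tf\,d\mu=0$. Hence

$$\langle\mathcal Af,f-F\rangle_\pi=-\gamma\|\nabla_vf\|_\pi^2+\gamma\langle\nabla_vf,\nabla_vF\rangle_\pi\le\frac\gamma4\|\nabla_vF\|_\pi^2.$$

By Lemma 2, the inequality extends to the domain of $\mathcal A$. Applying it to $P_tf$ and integrating in time gives

$$\|P_tf-F\|_\pi^2\le\|f-F\|_\pi^2+\frac{\gamma t}2\|\nabla_vF\|_\pi^2.$$

Let $f\to F$ in $L^2(\pi)$. The product $\gamma t$ is unchanged by the normalization. $\square$

#### 2.2.2 Anchors with an even frequency

**Theorem 12 (Failure of exponential convergence).** *Let $U_0$ satisfy Assumption 1(B) with at least one even $n_i$. There is a locally Lipschitz potential $U\ge U_0$, whose gradient grows at most linearly, such that for every $\gamma>0$ and $t\ge0$,*

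$$\sup\left\{\|P_tf\|_\pi:\ \pi(f)=0,\ \|f\|_\pi=1\right\}=1.$$

*Proof.* We use normalized variables with $a_{\min}=1$.

**An orbit that avoids the origin.** Let $x_*:=d^{-1/2}(1,\dots,1)$, and let $\Gamma$ be the orbit of $(x_*,0)$. It is a compact subset of the unit sphere of $\mathbb R^{2d}$.

Some $n_i$ is even, and some $n_j$ is odd because the greatest common divisor is one. If $\cos n_it=\cos n_jt=0$, then $n_i(2q+1)=n_j(2p+1)$ for some integers $p,q$, which is impossible. Hence there is $\delta\in(0,\frac14]$ such that $|x|\ge4\delta$ on $\Gamma$.

**The target.** Put $r_m:=\delta^{-m}$ and $M:=\delta^{-2}$, and define

$$\Xi:=\{0\}\cup\{r_mx_*:m\ge1\},\qquad\ell(x):=\exp\left(-M\,\mathrm{dist}(x,\Xi)^2\right).$$

Then $U-U_0=-\log\ell$ is nonnegative and locally Lipschitz, with gradient bounded by $2M|x|$ almost everywhere.

**Slow observables.** Let

$$F_m(z):=\min\left\{1,\left(2-\frac{\mathrm{dist}(z,r_m\Gamma)}{\delta r_m}\right)_+\right\}.$$

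This function is invariant and $(\delta r_m)^{-1}$-Lipschitz. On its support, $2\delta r_m\le|x|\le\frac32r_m$. Every point of $\Xi$ other than $r_mx_*$ has norm at most $\delta r_m$ or at least $4r_m$, so it is at distance at least $\delta r_m$ from such an $x$. With $\ell_m(x):=e^{-M|x-r_mx_*|^2}$, it follows that

$$\ell_m\le\ell\le\ell_m+e^{-r_m^2}\qquad\text{on the support of }F_m.$$

The measure $\ell_m\mu$ has total mass

$$q_m=(2M+1)^{-d/2}\exp\left(-\frac{Mr_m^2}{2M+1}\right)\ge(2M+1)^{-d/2}e^{-r_m^2/2}.$$

After normalization it is Gaussian, with covariance at most the identity. Its mean is at distance $r_m/(2M+1)\le\delta r_m/2$ from $(r_mx_*,0)$, so $F_m=1$ on the ball of radius $\delta r_m/2$ around the mean. For all large $m$, we conclude that

$$\pi(F_m=1)\ge\frac{q_m}{2Z},\qquad\pi(\mathrm{supp}\,F_m)\le\frac{2q_m}Z\le\frac12.$$

Thus $\mathrm{Var}_\pi(F_m)\ge\pi(F_m=1)\pi(F_m=0)\ge q_m/(4Z)$. By Lemma 11,

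$$\frac{\|P_tF_m-F_m\|_\pi^2}{\mathrm{Var}_\pi(F_m)}\le\frac{4\gamma t}{\delta^2r_m^2}\longrightarrow0.$$

Centering and normalizing $F_m$ proves the claim. $\square$

Theorems 3 and 12 together answer the question of the introduction for all periodic Gaussian anchors.

**Corollary 13 (Parity criterion).** *Fix $\gamma>0$ and an anchor satisfying Assumption 1(B). UALD converges exponentially in $L^2(\pi)$ for every $U$ satisfying Assumption 1(A) if and only if all the $n_i$ are odd.*

For instance, the property holds for $U_0=\frac12(x_1^2+9x_2^2)$ and fails for $U_0=\frac12(x_1^2+4x_2^2)$. It also fails for $U_0=\frac12\left(x_1^2+(1+\frac1p)^2x_2^2\right)$, for every integer $p\ge1$. ALD has a spectral gap in all these cases, so adding momentum can destroy exponential convergence.

#### 2.2.3 Dependence on the evidence

Let $t_{\rm rel}$ be the infimum of the times at which $P_t$ has norm at most $\frac12$ on mean-zero functions. Theorem 3 gives $t_{\rm rel}\le\tau\log10$.

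**Proposition 14.** *For every anchor satisfying Assumption 1(B), there are targets satisfying Assumption 1(A), with $a_{\min}=1$ and $Z$ arbitrarily small, such that*

$$t_{\rm rel}\ge\frac{c}{\gamma Z\log(1/Z)}\qquad\text{for all }\gamma>0.$$

*Proof.* Let $r$ be large and put $q:=r^{-1}e^{-r^2/2}$. In normalized variables, let $\ell$ be the function of $|x_1|$ that equals $q$ on $[0,1]$, $q^2$ on $[2,r-1/r]$ and $1$ on $[r,\infty)$, and is linear in between. Gaussian tail bounds give $cq\le Z\le Cq$.

The function

$$F:=\min\left\{1,\left(\tfrac12(x_1^2+v_1^2-r^2)+2\right)_+\right\}$$

is bounded, Lipschitz and invariant. It equals $1$ when $|x_1|\ge r-1/r$, and it vanishes when $|x_1|,|v_1|\le1$. Both sets have $\pi$-measure at least $c$, so $\mathrm{Var}_\pi(F)\ge c$.

We have $|\nabla_vF|\le r$. Wherever this gradient is nonzero, either $\ell=q^2$, or else $|x_1|\le2$, $\ell\le q$ and $v_1^2\ge r^2-8$. Hence

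$$\|\nabla_vF\|_\pi^2\le\frac{r^2}Z\left(q^2+q\,\mu(v_1^2\ge r^2-8)\right)\le Cr^2q\le CZ\log(1/Z).$$

If $t>t_{\rm rel}$, then $\|P_tF-F\|_\pi^2\ge\frac14\mathrm{Var}_\pi(F)$. Lemma 11 completes the proof. $\square$

**Remark 15 (Sharpness).** When $\gamma\le a_{\min}\omega Z^{3/2}/n_*$, the first term of $\tau$ dominates, and Theorem 3 is optimal up to a factor $\log(1/Z)$. Linear growth in $\gamma$ at high friction already occurs for $U=U_0$. We do not know the optimal power of $Z$ in the second term.

## 3 Examples

**Bayesian logistic regression and neural networks.** The posteriors in [11, Section 3] have the form $U(x)=m_0|x|^2+R(x)$, where $R\ge0$ is locally Lipschitz. Here $R$ is either a logistic loss plus a penalty such as the Lasso, SCAD, MCP or group Lasso, or the cross-entropy of a ReLU network. With $U_0=m_0|x|^2$, Theorem 3 gives

$$\tau\le C\left(\frac1{\gamma Z}+\frac{\gamma}{m_0Z^4}\right),\qquad Z=\int e^{-R}\,d\pi_0.$$

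The dynamics uses neither a derivative of $R$ nor a smoothing parameter.

**General Gaussian priors.** For a prior with covariance $\mathsf C$, run UALD in the variable $\mathsf C^{-1/2}x$, in which the anchor is isotropic. For a sequence of discretized Bayesian inverse problems with nonnegative, locally Lipschitz misfit, the rate is uniform in the mesh as long as the evidence stays bounded below. Theorem 12 shows that this change of variables cannot be omitted in general.

**Penalized constraints.** Let $A$ be any Borel set with $\pi_0(A)>0$, and take $U=U_0+M\,\mathrm{dist}(\cdot,A)$ with an isotropic anchor. Then $Z\ge\pi_0(A)$, so the rate is uniform in the penalty strength $M>0$. The set $A$ need not be connected or have a regular boundary.

## 4 Conclusion

A lower bound on $U-U_0$ is enough for the exponential convergence of UALD with an isotropic Gaussian anchor. The resulting rate depends on the likelihood only through the evidence. Among periodic Gaussian anchors, this holds exactly when all frequencies are odd multiples of a common one.

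These results concern the continuous-time dynamics. They do not give an iteration complexity, since the speed may be unbounded, and $Z$ can be exponentially small for informative data. We have not treated incommensurate frequencies or non-Gaussian anchors.

## Appendix A. Proof of Lemma 2

We use normalized variables and write $H(z):=|z|^2/2$.

**The semigroup.** The drift is locally Lipschitz, and $\mathcal AH=\gamma(d-|v|^2)\le\gamma d$. Hence the solution is unique and does not explode, and the martingale problem on $C_c^\infty$ is well posed.

Since $\int\mathcal Af\,d\pi=0$ for all $f\in C_c^\infty$, Echeverría's theorem [10, Theorem 4.9.17] provides a stationary solution with marginal $\pi$. Thus $\pi$ is invariant, and $(P_t)$ is a strongly continuous contraction semigroup on $L^2(\pi)$. By Itô's formula, its generator agrees with (2.1) on $\mathcal D$.

**The core.** It suffices to show that $(1-\mathcal A)C_c^\infty$ is dense in $L^2(\pi)$. Let a real $g\in L^2(\pi)$ be orthogonal to this space, so that

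$$\int g\,(\ell f-Tf+\gamma\ell N_vf)\,d\mu=0,\qquad f\in C_c^\infty.$$

By mollification, we may take $f=\varphi/\ell$ with $\varphi\in C_c^\infty$. Therefore, in the sense of distributions,

$$g+\ell^{-1}Tg+\gamma N_vg=0.$$

The second-order part of this equation has constant coefficients, and the first-order part has locally Lipschitz coefficients. Let $g_\delta$ be a standard mollification of $g$. Friedrichs' commutator lemma (see [7, Lemma II.1]) gives

$$g_\delta+\ell^{-1}Tg_\delta+\gamma N_vg_\delta\longrightarrow0\quad\text{in }L^2_{\rm loc}\quad\text{as }\delta\to0.$$

Let $\zeta:=\zeta_0(H/n)$, where $\zeta_0$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $T\zeta=0$ and $|\nabla_v\zeta|^2\le C/n$. Pair the last display with $\zeta^2g_\delta$ in $L^2(\pi)$. The transport term vanishes, and

$$\langle N_vg_\delta,\zeta^2g_\delta\rangle_\pi=\|\nabla_v(\zeta g_\delta)\|_\pi^2-\|g_\delta\nabla_v\zeta\|_\pi^2.$$

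Letting $\delta\to0$ yields

$$\|\zeta g\|_\pi^2\le\gamma\|g\nabla_v\zeta\|_\pi^2\le\frac{C\gamma}{n}\|g\|_\pi^2.$$

Letting $n\to\infty$ gives $g=0$. $\square$
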